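\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Jtr}{J_{\rm tr}}

\title{The collapse of ballistic multi-channel transport\\ at large blocking threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a stream of particles is shared among the open channels of a bundle, each blockage raises the load on the others, and simulations of ballistic transport show an abrupt transition at a critical intensity. We locate this transition for large blocking thresholds and exponentially distributed blockage times. Particles arrive with Poisson intensity $\Lambda$ and cross one of $N_c$ channels in a fixed time $\tau$. A channel that holds $N$ particles is blocked, and is flushed at rate $\mu^*$. The results hold as $N\to\infty$, uniformly in $N_c\ge2$, with $\mu^*\tau$ fixed and the load $\ell=\Lambda\tau/(N_cN)$ bounded away from zero and infinity. The stationary state changes at $1-\ell=(1+o(1))\eps_c$, where $\eps_c$ is the root of an explicit equation. It is asymptotic to $\sqrt{(N_c-1)\ln N/N}$ for fixed $N_c$, and to $(2\ln N/N)^{1/3}$ for wide bundles. At lower loads almost every particle crosses its channel. At higher loads almost none does, and the throughput, now due to flushing, is given by Erlang's loss formula. If $N_c$ is bounded or $\mu^*\tau<1$, coupled channels therefore lose a finite fraction of the flux in a window below $\ell=1$ where independent channels lose almost nothing. At each fixed $\ell>1$ the coupled channels are the more efficient, however slow the flushing. The early collapse is a memory effect: with independent exponential transit times, the loss at $1-\ell=\eps_c/2$ tends to zero.
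\end{abstract}

\section{Introduction}

A filter, a road network or a bank of servers often consists of parallel channels, each of which clogs when it holds too many particles and is cleared some time later. Diverting the stream to the channels that remain open looks like an obvious improvement, since nothing is then lost until all of them are blocked. But it also makes each blockage a cause of the next. A designer needs to know at what intensity this feedback takes over, and how much the bundle conveys afterwards.

Load sharing has been studied longest for bundles of fibres \cite{Daniels,Coleman}. When broken elements can heal, as in clusters of adhesion bonds \cite{ES}, the number of intact elements is usually modelled as a birth and death chain, whose lifetime can be computed from its rates. Long-lived competing regimes are also known in loss networks \cite{GHK,AFRT,Tibi}. The standard way to decide which regime prevails in the stationary state is to compare the probabilities of the rare transitions between them \cite{FW}, and we follow this strategy. The difficulty is that a channel has an internal state, so the number of blocked channels is not a Markov chain.

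Gabrielli, Talbot and Viot \cite{GTV} introduced the ballistic channel, which particles cross in a fixed time. It was extended to higher thresholds $N$ in \cite{BTVAG}, and to permanently blocking bundles in \cite{BT}. To make temporary blockage tractable, Barr\'e, Page, Talbot and Viot \cite{BPTV18} replaced the fixed times by exponential ones, with exit rate $\mu$ and flushing rate $\mu^*$ (see also \cite{PRVT}). Solving small bundles with $N=2$, they found that coupling reduces the throughput at high intensity if $\mu^*<\mu/4$. They asked whether this reversal survives in non-Markovian dynamics. The same authors later studied bundles with fixed transit and blockage times \cite{BPTV19}. They obtained Erlang's formula for $N=1$, and for large $N$ their simulations showed an abrupt change from nearly free flow to nearly permanent blockage. They left open the description of this transition for general $N$ and $N_c$.

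In this article we answer both questions for ballistic transit and large $N$, keeping the exponential blockage times of \cite{BPTV18}. Let $\ell=\Lambda\tau/(N_cN)$, so that $\ell=1$ when the mean content of a freely flowing channel equals its threshold. We prove that, as $N\to\infty$ at fixed $\mu^*\tau$ and uniformly in $N_c\ge2$, the transition occurs at $1-\ell=(1+o(1))\eps_c$, where
\begin{equation}\label{eq:crit}
\frac N2\sum_{k\ge0}\Big(\eps_c-\frac{k}{N_c}\Big)_+^2=(N_c-1)\ln\frac1{\eps_c}.
\end{equation}
We also find the throughput on both sides, and the exponential order of the two switching times near the transition.

The two sides of Eq.~\eqref{eq:crit} have simple meanings. At load $1-\eps$ with $k$ channels blocked, a further blockage needs a Poisson fluctuation of probability about $\exp[-N(\eps-k/N_c)^2/2]$. The left side is thus the cost of starting a cascade. The right side is the cost of ending one. A flushed channel emits nothing for a time $\tau$, so it fills again unless the other channels are open for all but a fraction of order $\eps$ of that time. Essentially each of them must reopen at just the right moment, and this has probability of order $\eps$ per channel.

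\section{Model}

The bundle has $n=N_c\ge2$ channels. Particles arrive as a Poisson process of intensity $\Lambda$. Each goes to a uniformly chosen open channel, and is rejected if there is none. It leaves a time $\tau$ later, unless its channel blocks first. A channel blocks at the instant it contains $N$ particles. It keeps them for an exponential time of rate $\mu^*$, then releases them and reopens empty.

We set $\tau=1$ and write $\beta=\mu^*\tau$, so that $\Lambda=nN\ell$. Let $k(t)$ be the number of blocked channels and $b(t)=k(t)/n$. When $k<n$, each open channel is fed with intensity $N\ell_k$, where
\[
\ell_k=\frac{\ell}{1-k/n}.
\]

We build the process from independent sources of randomness. Channel $i$ has a Poisson process $\mathcal P_i$ of unit intensity on $\mathbb R\times[0,\infty)$. A point $(t,y)$ is an arrival if the channel is open just before $t$ and $y\le N\ell_{k(t^-)}$. The channel also has a clock that rings at rate $\beta$, and when blocked it reopens at the next ring.

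The list of blocked channels, together with the ages of the particles in the open ones, is a Markov process. It regenerates in the fully blocked state $k=n$. This state is reached from any other within unit time if no clock rings and each $\mathcal P_i$ has $N$ points below height $N\ell$. Hence there is a unique stationary state. In it, the throughput is
\begin{equation}\label{eq:J}
J=\Lambda\,\PP(k<n)=\Jtr+N\beta\,\EE k ,
\end{equation}
where $\Jtr$ is the flux of particles that traverse their channel. The last term is the flux released by flushing.

We shall use two standard bounds. If $Z$ is a counting process with continuous compensator $K$, then $\exp[uZ-(e^u-1)K]$ is a supermartingale for every real $u$. Therefore, for $0<c\le y$ and $0<w\le1/2$,
\begin{equation}\label{eq:count}
\PP(Z\ge y,\ K\le c)\le\Big(\frac{ec}{y}\Big)^y,\qquad
\PP\big(Z\le y,\ K\ge y(1+w)\big)\le e^{-yw^2/3}.
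\end{equation}

\section{Single channel models}

We first estimate the probability that a single channel overflows. Losing a power of $N$ here would change the result for small bundles, so some care is needed.

\begin{lemma}\label{lem:poisson}
Consider a Poisson process of intensity $N(1-x)$.

(a) Let $0<x<1$ and let $m\ge1$ be an integer. The probability that $(t-1,t]$ contains at least $N$ points for some $t\in[0,1]$ is at most $16m\exp[-(1-1/m)Nx^2/2]$.

(b) Let $0\le x\le1/2$. The probability that $(0,1)$ contains at least $N$ points is at least $c\exp[-Nx^2/2-Nx^3-2x\sqrt N]$, with an absolute constant $c>0$.
\end{lemma}

\begin{proof}
(a) Put $\theta=1/m$. For $0\le t\le\theta$, split the window into $(t-1,\theta-1]$, $(\theta-1,0]$ and $(0,t]$. The three centred counts are independent processes. The last is a martingale, and the first is a martingale in reversed time. Let $X(t)$ be their sum. Doob's $L^2$ inequality, applied to the exponentials of $x/2$ times these two martingales, gives
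\[
\EE\sup_{0\le t\le\theta}e^{xX(t)}\le16\exp\big[N(1-x)(1+\theta)(e^x-1-x)\big]\le16e^{(1+\theta)Nx^2/2}.
\]
An overflow means $X(t)\ge Nx$. Apply Markov's inequality and cover $[0,1]$ by $m$ such intervals.

(b) If $Y$ is Poisson with mean $N$, the probability equals $\EE[e^{Nx}(1-x)^Y;\,Y\ge N]$. Restrict to $Y\le N+\sqrt N$, and use $-\ln(1-x)\le x+x^2/2+x^3\le 2x$.
\end{proof}

An isolated channel fed with intensity $\lambda=N\ell$ alternates between blocked periods and open periods of mean $\langle t\rangle$. Its throughput is therefore $j=\lambda\langle t\rangle/(\langle t\rangle+1/\beta)$.

Suppose that $(1-\ell)\sqrt N\to\infty$. Lemma~\ref{lem:poisson}(a) with $m=2$ gives $\langle t\rangle\to\infty$. Suppose instead that $\ell>1$ is fixed. Each unit interval then contains $N$ arrivals with probability tending to one. The open period has a geometric tail and usually ends at the $N$th arrival, so $\langle t\rangle\to1/\ell$. Thus
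\begin{equation}\label{eq:single}
\frac j\lambda\to1\quad\text{if }(1-\ell)\sqrt N\to\infty,\qquad
\frac j\lambda\to\frac1{1+\ell/\beta}\quad\text{if $\ell>1$ is fixed.}
\end{equation}

\section{Multi-channel models}

Define
\[
S(\eps)=\frac N2\sum_{k\ge0}\Big(\eps-\frac kn\Big)_+^2 .
\]
Eq.~\eqref{eq:crit} has exactly one root $\eps_c\in(0,1)$, because its left side increases and its right side decreases. We put
\[
S_c=S(\eps_c)=(n-1)\ln(1/\eps_c),
\]
and write Erlang's loss function as
\[
E_n(\alpha)=\frac{\alpha^n/n!}{\sum_{k=0}^n\alpha^k/k!}.
\]

\begin{theorem}\label{thm:main}
Fix $\beta>0$ and $0<\delta\le1/2$, and let $\ell$ range over a fixed compact subset of $(0,\infty)$. The following hold as $N\to\infty$, uniformly in $\ell$ and in $N_c\ge2$.

(i) If $\ell\le1-(1+\delta)\eps_c$, then $\Jtr/\Lambda\to1$, and $1-J/\Lambda\le e^{-\delta S_c/2}$ for large $N$.

(ii) If $\ell\ge1-(1-\delta)\eps_c$, then $\Jtr/\Lambda\to0$, and
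\begin{equation}\label{eq:erlang}
\frac J\Lambda=1-E_{N_c}\Big(\frac{\Lambda}{N\mu^*}\Big)+o(1).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:times}
Fix $\beta>0$ and let $\ell=1-\eps$, with $\eps_c/2\le\eps\le2\eps_c$. The following hold as $N\to\infty$, uniformly in $\eps$ and in $N_c\ge2$. The mean time for an empty bundle to become fully blocked is $\exp[S(\eps)+o(S_c)]$. The mean time for a fully blocked bundle to complete a unit period during which $b\le\eps/4$ is $\exp[S_c+o(S_c)]$.
\end{theorem}

\subsection{The critical load}

Comparing the sum with an integral gives
\begin{equation}\label{eq:Sbounds}
\max(\eps^2,n\eps^3/3)\le 2S(\eps)/N\le\eps^2+n\eps^3/3 .
\end{equation}
It follows that $N^{-1/2}\le\eps_c\le N^{-1/4}$ for large $N$. Hence $S_c\asymp n\ln N$, where $\asymp$ means equality up to absolute constant factors, and
\[
(n\eps_c)^2(1+n\eps_c)\asymp \frac{n^3\ln N}{N}.
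\]
If the right side tends to zero, only the term $k=0$ contributes to Eq.~\eqref{eq:crit}. If it tends to infinity, then $S_c\sim nN\eps_c^3/6$. Solving in each case,
\begin{equation}\label{eq:regimes}
\eps_c\sim
\begin{cases}
\sqrt{(N_c-1)\ln(N/N_c)/N}, & N_c\ll(N/\ln N)^{1/3},\\[1mm]
(2\ln N/N)^{1/3}, & N_c\gg(N/\ln N)^{1/3}.
\end{cases}
\end{equation}
A wide bundle thus collapses when the mean content of its channels is still about $(2N^2\ln N)^{1/3}$ below the threshold. This margin is far larger than the $\sqrt N$ fluctuations of a single channel.

In the next two subsections $\eps_c/2\le\eps\le2\eps_c$, and $a=\eps\sqrt N$. By Eq.~\eqref{eq:Sbounds},
\begin{equation}\label{eq:scales}
S(\eps)\asymp a^2(1+n\eps)\asymp S_c\asymp n\ln N .
\end{equation}
In particular $a\to\infty$, $n=o(S_c)$ and $\ln[n/(1+n\eps)]=o(a^2)$.

We also fix an integer $M\ge4$, which will be taken large at the end. The lemmas hold for all $n\ge2$ once $N\ge N_0(M,\beta)$. In these two subsections $C$ denotes absolute constants, while $o(\cdot)$ and $O(\cdot)$ may depend on $M$ and $\beta$.

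\subsection{Collapse}

\begin{lemma}\label{lem:force}
Let $\ell\ge1-\eps$. From any state, the bundle is fully blocked at time $M+1$ with probability at least $\exp[-S(\eps)-CS_c/M]$.
\end{lemma}

\begin{proof}
Number the channels $0,\dots,n-1$, and give channel $i$ the class $j(i)=\min(M,\lfloor Mi/(n\eps)\rfloor)$. At least $jn\eps/M$ channels have class below $j$. When all of these are blocked, $\ell_k\ge1-z_j$, where
\[
z_j=\frac{\eps(1-j/M)}{1-\eps}.
\]

Require that no clock rings in $[0,M+1]$, and that each channel $i$, of class $j$, has at least $N$ points of $\mathcal P_i$ in $(j,j+1)\times[0,N(1-z_j)]$. By induction on $j$, every channel of class $j$ is then blocked by time $j+1$ and stays blocked.

These requirements are independent. Those on the clocks and on class $M$ have probability $e^{-O(n)}$. There remain at most $1+n\eps$ channels, those with $i<n\eps$. For them $(1-\eps)z_{j(i)}\le\eps-i/n+\eps/M$. By Lemma~\ref{lem:poisson}(b), channel $i$ meets its requirement with probability at least
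\[
\exp\Big[-\frac N2\Big(\eps-\frac in\Big)^2-\frac{Ca^2}{M}\Big].
\]
Multiply these bounds and use Eq.~\eqref{eq:scales}.
\end{proof}

Call a time $s$ \emph{calm} if $b\le\eps/M$ throughout $[s-1,s]$. The next lemma shows that, after a calm time, no route to collapse is substantially more likely than the one just constructed. It applies to the stationary bundle. It also applies to a bundle started empty at time $0$, for which time $0$ counts as calm.

\begin{lemma}\label{lem:rare}
Let $\ell\le1-\eps$. The probability that there are times $0\le s\le t\le T$ with $s$ calm and $b(t)>(1-1/M)\eps$ is at most $(T+1)\exp[-S(\eps)+CS_c/M]$.
\end{lemma}

\begin{proof}
For $1\le j\le M-1$ put $y_j=jn\eps/M$ and $x_j=\eps(1-j/M)$. If $k\le y_j$, then $\ell_k\le1-x_j$. Say that channel $i$ has a \emph{$j$-burst} at time $u$ if $\mathcal P_i$ has at least $N$ points in $(u-1,u]\times[0,N(1-x_j)]$. If $k\le y_j$ on $[u-1,u)$, a channel can block at time $u$ only by having a $j$-burst. By Lemma~\ref{lem:poisson}(a) with $m=\lceil a\rceil$, a given channel has a $j$-burst in a given unit interval with probability at most
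\begin{equation}\label{eq:burst}
\exp[-Nx_j^2/2+o(a^2)].
\end{equation}

Let $D'=\lceil a^2\rceil+2$ and $D=QD'+1$, where the integer $Q=Q(M,\beta)$ is chosen below. Let $s_0$ be calm, and let $t\le T$ be the first later time at which $k>y_{M-1}$. We fix the value of $\lceil t\rceil$, for which there are at most $T+1$ choices, and distinguish two cases.

\emph{Fast rise: some $s\in[\max(s_0,t-D),t]$ is calm.} At the first time after $s$ at which $k>y_j$, there are $\lfloor y_j\rfloor+1$ blocked channels. At most $\lfloor y_1\rfloor$ of these blockages had begun by time $s$. So, for every $j$, at least $\lfloor y_j\rfloor+1-\lfloor y_1\rfloor$ channels have a $j$-burst in $[\lceil t\rceil-D-1,\lceil t\rceil]$.

Taking $j=1,2,\dots$ in turn, we can therefore select distinct channels as follows. For $r=0$ we select one with a $1$-burst. For each integer $r\in(y_{j-1},y_j]$, with $2\le j\le M-1$, we select one with a $j$-burst. The channel selected for $r$ has $x_j\ge\eps-r/n-\eps/M\ge0$.

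The terms of $S(\eps)$ with no selected channel are of two kinds. There are at most $n\eps/M$ with $1\le r\le y_1$, each at most $a^2/2$. There are at most $1+n\eps$ with $r>y_{M-1}$, each at most $a^2/(2M^2)$. Hence the sum of $Nx_j^2/2$ over the selected channels is at least $S(\eps)-Ca^2(1+n\eps)/M$.

There are at most $M^n$ ways of choosing the channels and their indices $j$. Different channels have independent bursts, and $\ln(D+1)=o(a^2)$. By Eqs.~\eqref{eq:scales} and \eqref{eq:burst}, this case has probability at most $\exp[-S(\eps)+CS_c/M]$.

\emph{Slow rise: there is no such $s$.} Then $s_0<t-D$. On $[t-D,t)$ we have $k\le y_{M-1}$, and no time is calm. Consider the $Q$ consecutive intervals $[u,u+D']$, the last of which ends at $\lceil t\rceil-1$. At some instant in the last time unit of each interval, at least
\[
m=\lfloor y_1\rfloor+1\ge\frac{1+n\eps}{2M}
\]
channels are blocked. Each of them either has no ring in $[u+1,u+D'-1]$, or has an $(M-1)$-burst in $[u+1,u+D']$.

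For one channel and one interval, this alternative has probability $q\le e^{-c_1a^2}$, with $c_1=c_1(M,\beta)>0$. These events are independent over channels and intervals. By Eq.~\eqref{eq:scales}, one interval contains $m$ such channels with probability at most
\[
\binom nm q^m\le(enq/m)^m\le e^{-c_2S_c},\qquad c_2=c_2(M,\beta)>0.
\]
Choose $Q$ so that $Qc_2S_c\ge S(\eps)$. This case then has probability at most $e^{-S(\eps)}$.
\end{proof}

\subsection{Recovery}

\begin{lemma}\label{lem:recover}
Let $\ell\le1-\eps$. From any state, a calm time occurs in $[1,5]$ with probability at least $\exp[-S_c-O(n)]$.
\end{lemma}

\begin{proof}
With probability at least $1-e^{-\beta}$, either $k=0$ throughout $[0,1]$ or some channel reopens by time $2$. In the first case time $1$ is calm. In the second we move the time origin to the first reopening, so that one channel is open and empty at time $0$.

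We now generate the arrivals in an equivalent way. Let $\Pi_1,\dots,\Pi_n$ be independent unit Poisson processes, independent of the clocks. Put
\[
B(t)=\int_0^t\frac{k(s)}{n-k(s)}\,ds,\qquad A(t)=\int_0^tN\ell_{k(s)}\,ds=N\ell\,[t+B(t)].
\]
An open channel $i$ receives a particle whenever $A(t)$ passes a point of $\Pi_i$.

Let $\mathcal N$ be the event that no $\Pi_i$ has $N$ points in a subinterval of $[0,4N]$ of length $N(1-\eps/2)$. By Lemma~\ref{lem:poisson}(a), $\PP(\mathcal N)\ge2^{-n}$. We condition on the $\Pi_i$ and assume $\mathcal N$.

Put $v=\eps/M$. As long as $t\le3$ and $B(t)\le v$, we have $A(t)\le4N$, and $A$ grows by at most $N\ell(1+v)\le N(1-\eps/2)$ in any unit of time. A channel can then block only while it holds a particle that was present at time $0$. Consequently no channel blocks after time $1$, and a channel emptied at or after time $0$ stays open.

For $1\le j\le n-1$, let stage $j$ run from the $(j-1)$th to the $j$th reopening after time $0$. Stage $1$ starts at time $0$, and all stages are cut off at time $3$. A stage \emph{fails} if $B$ grows by more than $v/n$ during it.

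Suppose that no stage before $j$ has failed. Until stage $j$ ends or fails, $B\le v$, so at least $j$ channels are open. The total reopening rate is then
\[
\beta k=\beta(n-k)B'\ge\beta jB'.
\]
Hence stage $j$ fails with conditional probability at most $e^{-\beta jv/n}$. No stage fails with probability at least
\[
\prod_{j=1}^{n-1}\big(1-e^{-\beta jv/n}\big)\ge\Big(\frac{\beta v}2\Big)^{n-1}\frac{n!}{n^n}\ge\Big(\frac{\beta v}{2e}\Big)^{n-1}=e^{-S_c-O(n)}.
\]

If all stages are completed, every channel has been emptied and $B$ stops growing. So $B(3)\le v$ whenever no stage fails. Since $k$ is nonincreasing on $[1,3]$, we have $b\le B(2)-B(1)\le v$ on $[2,3]$. Time $3$ is therefore calm.
\end{proof}

We now show that the factor $\eps^{n-1}$ cannot be avoided. This is where the fixed transit time is decisive. Put $w=\eps_c\ln N$, so that
\[
w\to0,\qquad Nw^2\ge\ln^2N,\qquad \ln(1/w)\sim\ln(1/\eps_c).
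\]
Call a time $t$ \emph{quiet} if $\int_{t-1}^tb(s)\,ds\le4w$. Call a channel \emph{old} at time $t$ if it is open throughout $[t-1,t]$. A particle can complete its transit only in an old channel.

\begin{lemma}\label{lem:stuck}
Let $\ell\ge1-2\eps_c$.

(a) Fix $m$ channels and a unit time interval. The probability that all these channels are old at some common time of the interval which is not quiet is at most $(2/w)e^{-mNw^2/3}$.

(b) The probability that the bundle is fully blocked at some time $s\ge0$, and that some $t\in[s+1,T]$ is quiet, is at most $(T+1)\exp[-S_c+CS_c/M]$.
\end{lemma}

\begin{proof}
Given $t$, let $u$ be the least multiple of $w$ with $u\ge t-1$. As $t$ ranges over a unit interval, $u$ takes at most $2/w$ values.

(a) The interval $I=[u,u+1-w]$ lies in $[t-1,t]$. If $t$ is not quiet, then $\int_Ib>3w$. If moreover some channel is old at $t$, then $k<n$ on $I$, and
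\[
\int_I\ell_{k(s)}\,ds\ge\ell\int_I(1+b(s))\,ds\ge\ell(1+2w)\ge1+w .
\]
An old channel still holds every particle that it received during $I$. So if the $m$ channels are old, they received fewer than $mN$ particles during $I$, although the compensator of this count is at least $mN(1+w)$. Apply Eq.~\eqref{eq:count} for each value of $u$.

(b) Let $p=\lfloor n/M\rfloor$. By (a), the probability that more than $p$ channels are old at some time in $[1,T]$ which is not quiet is at most
\[
(T+1)\,2^n\,\frac2w\,\exp\Big[-\frac{n\ln^2N}{3M}\Big]\le(T+1)e^{-S_c}.
\]
We exclude this event. Let $s$ be a time of full blockage, and let $t\le T$ be the first quiet time with $t\ge s+1$. No channel is old during $[s,s+1]$. Thus at most $p$ channels are old at any time in $[s,t)$.

Put $w'=4Mw$. Discard the channels that are old at time $t-w'$. Also discard those that are blocked for a total time of at least $w'$ in $[t-1,t]$. Since $t$ is quiet, there are at most $p$ of these too. At least $y=n-2p\ge n/2$ channels remain.

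A remaining channel is blocked at some instant of $[t-1-w',t-w']$. If it is blocked at some instant of $[t-1-w',u]$, then
\begin{itemize}
\item[(A)] it reopens during $[u-2w',u+w']$.
\end{itemize}
Otherwise its first blockage after $u$ begins by time $t-w'$, and so
\begin{itemize}
\item[(B)] its first blockage beginning after $u$ lasts less than $w'$.
\end{itemize}

Fix $u$, and count the reopenings of types (A) and (B). One channel can produce them during a total time of at most $4w'$, at rate $\beta$. The compensator of the count is therefore at most $4\beta nw'$. By Eq.~\eqref{eq:count}, the count reaches $y$ with probability at most $(8e\beta w')^y$. Summing over $u$ gives
\[
(T+1)\,\frac2w\,(8e\beta w')^y=(T+1)\exp\big[-(y-1)\ln(1/w)+O(n)\big].
\]
Since $y-1\ge(n-1)(1-4/M)$, the claim follows.
\end{proof}

\subsection{The stationary state}

\begin{proof}[Proof of Theorem~\ref{thm:times}]
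Repeated use of Lemmas~\ref{lem:force} and \ref{lem:recover} gives the upper bounds. For the lower bounds, choose $T$ so that the bound in Lemma~\ref{lem:rare}, or in Lemma~\ref{lem:stuck}(b), equals $1/2$. In the second case, note that a unit period with $b\le\eps/4$ ends at a quiet time later than $1$. Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except Eq.~\eqref{eq:erlang}]
The ratio $S(\eps)/\eps^2$ is nondecreasing. Choose $M$ so that $C/M<\delta/4$ in all the lemmas.

(i) Take $\eps=(1+\delta)\eps_c$, so that $S(\eps)\ge(1+2\delta)S_c$, and let $T=e^{(1+\delta)S_c}$. By Lemma~\ref{lem:recover}, the stationary process has a calm time in $[0,T]$, except with probability at most $\exp(-e^{\delta S_c/2})$. Together with Lemma~\ref{lem:rare} this gives, for large $N$,
\[
\PP(b(T)>\eps)\le e^{-\delta S_c/2}.
\]
So $\PP(k=n)\le e^{-\delta S_c/2}$ and $\EE b\to0$. By Eq.~\eqref{eq:J}, $\Jtr/\Lambda=\PP(k<n)-\beta\,\EE b/\ell\to1$.

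(ii) Take $\eps=(1-\delta)\eps_c$, so that $S(\eps)\le(1-\delta)S_c$, and let $T=e^{(1-\delta/2)S_c}$. By Lemma~\ref{lem:force}, with probability tending to one the bundle is fully blocked at some time in $[0,T-2]$. By Lemma~\ref{lem:stuck}(b), with probability tending to one no time in $[T-1,T]$ is then quiet. Lemma~\ref{lem:stuck}(a) with $m=1$ and stationarity now give
\begin{equation}\label{eq:noold}
\PP(\text{a given channel is old at some time in }[0,1])\to0 .
\end{equation}
Fewer than $N$ particles complete their transit in one channel during a unit interval, since all of them are present at its start. Hence $\Jtr=o(nN)$.
\end{proof}

\subsection{Throughput after the collapse}

It remains to prove Eq.~\eqref{eq:erlang}. By passing to subsequences, we may assume that $\ell$ converges, and that $n$ is either constant or tends to infinity.

\emph{Constant $n$.} Consider the auxiliary bundle in which particles leave only by flushing. It is a closed queueing network of product form \cite{Kelly}. Its states are the lists of contents in $\{0,\dots,N\}^n$, and a list with $k$ blocked channels has stationary weight
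\[
\pi_k=(n-k)!\,(\Lambda/\beta)^k.
\]
Indeed, $\pi_k\Lambda/(n-k)=\pi_{k+1}\beta$, so the probability current is constant around the cycle $0\to1\to\dots\to N\to0$ of any one channel. There are $\binom nkN^{n-k}$ such lists. The law of $k$ is thus proportional to $(\Lambda/N\beta)^k/k!$, and the probability of full blockage is $E_n(\Lambda/N\beta)$.

Run the two stationary bundles on $[0,L]$ with the same $\mathcal P_i$ and the same clocks. By Eq.~\eqref{eq:noold}, with probability tending to one no particle completes its transit in this time. Both bundles then obey the same rules.

Suppose that in some interval of length $2$ no clock rings, and each $\mathcal P_i$ has at least $N$ points below height $N\ell$. Both bundles are then fully blocked at its end, and they coincide afterwards. For large $N$, disjoint intervals have this property independently, each with probability at least $e^{-2\beta n}/2$. Letting $N\to\infty$ and then $L\to\infty$ proves Eq.~\eqref{eq:erlang}.

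\emph{Diverging $n$.} With $\rho=\ell/\beta$ we have
\begin{equation}\label{eq:Einv}
\frac1{E_n(n\rho)}=\sum_{r=0}^n\rho^{-r}\prod_{i=0}^{r-1}\Big(1-\frac in\Big).
\end{equation}
So we must show that $\PP(k<n)-\min(1,\beta/\ell)\to0$.

Let $h$ be the vacant fraction of the total capacity $nN$. Then $0\le h\le1-b$, and $h=0$ exactly when $k=n$. Arrivals lower $h$ by $1/(nN)$, at rate $nN\ell\,\mathbf 1_{k<n}$. Flushes raise it by $1/n$, at rate $\beta nb$. Completed transits raise it by $1/(nN)$, at mean rate $\Jtr=o(nN)$. Let $g$ be a fixed Lipschitz function. A primitive of $g$, evaluated at $h$, has constant mean in the stationary state, and therefore
\begin{equation}\label{eq:balance}
\EE\big[g(h)\,(\beta b-\ell\,\mathbf 1_{k<n})\big]\to0 .
\end{equation}

We also need to know that a nearly full bundle has few open channels. Fix $0<\theta<1$ and put $r=\lceil\theta N\rceil$. Let $f$ be the fraction of the open channels that hold at least $N-r$ particles, with $f=0$ if none is open. Let $X_i$ be the content of channel $i$. Stationarity of $\sum_i(X_i-N+r)_+$ gives $\Lambda\,\EE f\le r\beta n+\Jtr$. Every other open channel has more than $\theta N$ vacancies. Thus
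\begin{equation}\label{eq:top}
\EE f\le\theta\beta/\ell+o(1),\qquad 1-b\le f+h/\theta .
\end{equation}

Suppose that $\lim\ell\ge\beta$, and take $g(h)=h$. Since $\ell-\beta b\ge\beta h-o(1)$, Eq.~\eqref{eq:balance} gives $\EE h^2\to0$. As $\theta$ is arbitrary, Eq.~\eqref{eq:top} gives $\EE b\to1$. Taking $g=1$ now shows that $\PP(k<n)-\beta/\ell\to0$.

Suppose that $\lim\ell<\beta$, and take $g(h)=(1-h/\theta^2)_+$. Eq.~\eqref{eq:balance} becomes
\[
(\beta-\ell)\,\EE g(h)+\ell\,\PP(k=n)=\beta\,\EE[g(h)(1-b)]+o(1).
\]
By Eq.~\eqref{eq:top}, the right side is at most $\beta(\theta\beta/\ell+\theta)+o(1)$. As $\theta$ is arbitrary, $\PP(k=n)\to0$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Optimized transport}

We return to the configurations compared in \cite{BPTV18}. Let $J_{\rm ind}$ be the throughput of $N_c$ independent channels, each with threshold $N$ and intensity $\Lambda/N_c$. Let $J_{\rm rob}$ be that of one robust channel with threshold $N_cN$ and intensity $\Lambda$. All three configurations are ballistic, with the same $\ell$ and $\beta$.

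\begin{corollary}\label{cor}
Fix $\beta>0$ and $0<\delta\le1/2$. Let $N\to\infty$, with $N_c\ge2$ varying in any way.

(a) If $N^{-1/2}\ll1-\ell\le(1-\delta)\eps_c$, then $J_{\rm ind}/\Lambda$ and $J_{\rm rob}/\Lambda$ tend to $1$. If in addition $N_c$ is bounded or $\beta<1$, then $\limsup J/\Lambda<1$.

(b) If $\ell>1$ is fixed, then $J_{\rm ind}/\Lambda$ and $J_{\rm rob}/\Lambda$ tend to $1/(1+\ell/\beta)$, and $\liminf J/\Lambda$ is strictly larger.
\end{corollary}

\begin{proof}
Use Eqs.~\eqref{eq:single}, \eqref{eq:erlang} and \eqref{eq:Einv}. In (a), $\rho\to1/\beta$, and the sum in Eq.~\eqref{eq:Einv} stays bounded if $n$ is bounded or $\beta<1$. In (b), the inverse loss fraction of the other two configurations tends to $1+1/\rho$. For $n\ge2$, the sum in Eq.~\eqref{eq:Einv} is at least $1+1/\rho+1/(2\rho^2)$.
\end{proof}

The window in (a) is not empty, because $\eps_c\sqrt N\to\infty$. So the reversal of \cite{BPTV18} does occur with ballistic transit, but in a different form. For fixed $N_c$ and large $N$ it occurs at every flushing rate, and it has disappeared again at any fixed load above $1$. This agrees qualitatively with the simulations of \cite{BPTV19}, where the advantage of coupling has a dip between two maxima.

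For $N_c\to\infty$, the throughput drops at the transition from $\Lambda$ to $\Lambda\min(1,\mu^*\tau)$, up to $o(\Lambda)$. If $\mu^*\tau\ge1$ no flux is lost at this order, but the mode of transport still changes, from transit to flushing.

Finally we show that the Markovian model does not collapse this early. We use the version in which each particle of an open channel leaves independently at rate $1/\tau$ \cite{PRVT}. For $N=2$ it coincides with the model solved in \cite{BPTV18}.

\begin{proposition}\label{prop:markov}
Let the transit times be independent and exponential with mean $1$. There are $c,C>0$, depending only on $\beta$, such that for large $N$, all $n\ge2$, $0<\eps\le1/2$ and $\ell\le1-\eps$,
\[
1-J/\Lambda\le C^{n}e^{-cS(\eps)} .
\]
\end{proposition}

\begin{proof}
The constants may change from line to line. Let $U$ be the time from the end of one full blockage to the start of the next. By regeneration, $1-J/\Lambda=1/(1+n\beta\,\EE U)$.

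At the start of this period one channel is open and empty. The first rings of the other clocks have independent exponential spacings, with rates $\beta(n-j)$ for $1\le j\le n-1$. Require the $j$th spacing to be at most $j/(4n^2)$. Since $\prod_jj(n-j)/n^2\ge e^{-2n}$, this has probability at least $C^{-n}$. As long as no channel blocks, each is offered during these reopenings an independent Poisson number of particles, with mean at most $N/4$. By Markov's inequality, with probability at least $C^{-n}$ in all, the bundle reaches a state where every channel is open and holds at most $N/2$ particles.

Restart time there. While $k\le n\eps/2$ we have $\ell_k\le1-\eps/2$. The contents are then dominated by independent $M/M/\infty$ queues $Y_i$ with arrival rate $\nu=N(1-\eps/2)$. We start each $Y_i$ from its stationary Poisson law, conditioned on $Y_i\ge N/2$. Removing this conditioning costs a factor of at most $2^n$.

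For a stationary queue, $e^t(Y_i(t)-\nu)$ is a martingale. Doob's inequality with $z=\eps/(4e^2)$ gives
\[
\PP\Big(\sup_{0\le t\le1}Y_i(t)\ge N\Big)\le e^{-zN\eps/2}\,\EE e^{ze(Y_i(1)-\nu)}\le e^{-N\eps^2/(16e^2)} .
\]
Up to the first time at which $k>n\eps/2$, a channel can be blocked only if its queue has reached $N$ and its clock has not rung since. Sum over the unit interval in which the queue reached $N$. For a given channel, this condition holds somewhere in a given unit interval with probability at most $Ce^{-cN\eps^2}$, and these events are independent over channels.

For $k$ to exceed $n\eps/2$, the condition must hold for at least $(1+n\eps)/4$ channels. By Eq.~\eqref{eq:Sbounds}, the first time at which $k>n\eps/2$ thus falls in a given unit interval with probability at most $q=C^ne^{-cS(\eps)}$. If $q>1/4$, the claim is trivial after enlarging $C$. Otherwise this first time has mean at least $1/(8q)$, so $\EE U\ge C^{-n}e^{cS(\eps)}$.
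\end{proof}

At $\ell=1-\eps_c/2$ we have $S(\eps_c/2)\asymp N_c\ln N$. The Markovian bundle therefore conveys almost the whole flux, uniformly in $N_c$. The ballistic bundle with the same parameters has already collapsed.

\section{Summary}

We have determined the leading behaviour of the stationary throughput of a coupled ballistic bundle on both sides of its transition, for large threshold $N$, exponential blockage times and any number of channels. The transition lies where the cost of starting a cascade equals the cost of ending it, Eq.~\eqref{eq:crit}. The second cost is large because a flushed channel emits nothing during its first transit time. Below the transition the flow is essentially free. Above it the bundle behaves like an Erlang loss system in which each blockage serves $N$ particles. Among the loads covered by Corollary~\ref{cor}, coupling is harmful just below $\ell=1$ if $N_c$ is bounded or $\mu^*\tau<1$, and beneficial at every fixed $\ell>1$.

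The results are asymptotic, and we claim no numerical accuracy at small $N$. They also do not cover the fixed blockage time simulated in \cite{BPTV19}. Our estimates use the randomness of the blockage durations, both to prolong blockages and to bound the chance of well-timed reopenings. Locating the transition for a fixed duration, and locating it sharply for exponential transit times, are left open.

\end{document}
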